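\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Depth Degeneracy for Every Activation Function:\\ The Effective Width of Gaussian Networks on Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network with random weights loses track of the angle between two inputs, and the part of this loss that comes from finite width is governed by the sum of the reciprocal layer widths. We prove that this sum is a barrier for every nonlinearity. Consider independent Gaussian layers of widths $n_1,\dots,n_L$, separated by arbitrary measurable maps with normalized output, and let $N=(\sum_\ell 1/n_\ell)^{-1}$. We show that the two output vectors carry Fisher information $\mathcal O(1+N)$ about the input angle, measured on a logarithmic scale. We also show that a test which resolves the angle to accuracy $\varepsilon\le1$ with error probability $\delta$ must have $\ln(1/\delta)=\mathcal O(1+N\varepsilon^2)$. The constants are universal, and the identity activation attains both bounds. In particular, once depth exceeds width, no activation function allows near pairs of inputs to be reliably told from far pairs. The bounds extend to unnormalized networks of finite precision, with a necessary extra term for the bits stored in the norm. The proof rests on the fact that a network of any depth can essentially at most double the bandwidth of a function of the angle.
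\end{abstract}

\section{Introduction}

The features computed by a neural network reflect the similarity of two inputs only if some trace of that similarity reaches the last layer. On initialization, depth works against this. A random network in the ordered phase draws all inputs together, and one in the chaotic phase drives all pairs to a common angle \citep{schoenholz}. \citet{jakub} studied this \emph{depth degeneracy} in ReLU networks of finite width. They found that when the angle $\theta$ is small, a layer of width $n$ gives $\ln\sin^2\theta$ an extra drift of about $-2/n$ and a variance of about $8/n$. Neither effect exists at infinite width, and both build up in proportion to $\sum_\ell 1/n_\ell$. They proposed their prediction as a way to screen architectures, and suggested extending it beyond ReLU.

The usual remedy for degeneracy is to change the nonlinearity, by tuning it to the edge of chaos, normalizing it, or shaping it according to the depth \citep{martens,li_nica_roy}. These remedies have been analyzed one at a time, which leaves open whether a much better one exists. For example, a well designed layer might round away the fluctuations created by the layer before it, as a digital repeater does. We prove that this is impossible, and we determine up to constants the best that any nonlinearity can do.

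\subsection{Main Results for the Angle Between Two Inputs}

We send two unit vectors $x^0_\alpha,x^0_\beta$ through the network
\begin{equation}\label{eq:net}
x^\ell_\alpha=\Psi_\ell\big(W^\ell x^{\ell-1}_\alpha,\zeta^\ell_\alpha\big),\qquad
x^\ell_\beta=\Psi_\ell\big(W^\ell x^{\ell-1}_\beta,\zeta^\ell_\beta\big),\qquad 1\le \ell\le L .
\end{equation}
The matrix $W^\ell$ has $n_\ell\ge1$ rows and iid $\mathcal N(0,1)$ entries. The map $\Psi_\ell$ is \emph{any} measurable map into a finite dimensional Euclidean space. It need not be continuous or act entrywise, and it may depend on the whole architecture. The pair $(\zeta^\ell_\alpha,\zeta^\ell_\beta)$ holds any other randomness of the layer, such as shared biases or separate dropout masks. All the matrices and all these pairs are independent.

We say that the network has \emph{$b$ norm bits} if, for each $\ell$, the norm $\|\Psi_\ell\|$ takes at most $2^b$ values. A normalized network has $b=0$. Section~\ref{sec:practical} shows how ordinary ReLU networks and unnormalized networks fit this definition. We define the \emph{effective width} $N$ and the \emph{logarithmic angle} $z$ by
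\[
N:=\Big(\sum_{\ell=1}^L\frac1{n_\ell}\Big)^{-1},\qquad z:=\ln\cot\frac\theta2\in[-\infty,\infty].
\]
For constant width, $N=n/L$. We have $\cos\theta=\tanh z$ and $\ln\sin^2\theta=-2\ln\cosh z$, so $z$ is essentially the variable of \citet{jakub}. In statistics it is known as Fisher's transform of the correlation.

The joint law of the outputs $(x^L_\alpha,x^L_\beta)$ depends on the inputs only through their logarithmic angle $z$, and we call it $P_z$. We write $d_{TV}$ for total variation distance and $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for squared Hellinger distance. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\begin{theorem}[Limits on the information about the angle]\label{thm:main}
Every network \eqref{eq:net} with $b$ norm bits satisfies the following.
\begin{enumerate}
\item[(a)] For all real $z,z'$,
\[
d_{TV}(P_z,P_{z'})\le d_H(P_z,P_{z'})\le C\big(1+b+\sqrt N\big)\,|z-z'| .
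\]
In this sense, the Fisher information about $z$ is at most $C(1+b^2+N)$.
\item[(b)] Suppose that a test based on the outputs decides between $z\le z_*$ and $z\ge z_*+\varepsilon$, with error probability at most $\delta$ for each such $z$. Then
\[
\ln(1/\delta)\le C_\varepsilon\big(1+b\varepsilon+N\varepsilon^2\big),
\]
where $C_\varepsilon$ depends only on $\max\{\varepsilon,1\}$.
\item[(c)] If $z$ is random, independent of the network, and lies in an interval $J$, then its mutual information with the outputs is at most $\ln\big(1+C|J|(1+b+\sqrt N)\big)$.
\end{enumerate}
\end{theorem}

\subsubsection{Theoretical Consequences and Comparison to Previous Work}

For bounded $b$, these are the bounds obeyed by a \emph{single} layer with about $1+N$ neurons. A network of width $n$ and depth $L\le n$ cannot resolve angles more finely than order $\sqrt{L/n}$. For $L\ge n$ and fixed $0<\theta'<\theta''<\pi$, every test of $\theta\le\theta'$ against $\theta\ge\theta''$ has worst-case error probability bounded away from zero, however large $n$ is.

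The sum $\sum_\ell1/n_\ell$ is known to control the fluctuations of lengths and gradients in ReLU networks \citep{hanin_rolnick,hanin_nica}, and $L/n$ is the expansion parameter of \citet{roberts}. Diffusion limits for the correlation were obtained for shaped activations by \citet{li_nica_roy} and for ReLU by \citet{li_nica}. \citet{caesar} measured a proxy for the information about input similarity in tanh networks, and fitted its best value by $\frac12\log_2(1+1.2\,n/L)$. Part (c) is an upper bound of this form. All these works treat particular families of activations. \citet{matzberger} study a different cost of depth, for recovering an input from the noisy output of a ReLU network with known weights.

Part (b) has the form of the Johnson--Lindenstrauss lower bound of \citet{jayram}, with $N$ in place of the number of rows. For $N\le1$ it resembles the lower bounds for locality sensitive hashing \citep{odonnell}.

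The closest problem we know of that allows arbitrary maps between layers is the chain of additive Gaussian channels studied by \citet{polyanskiy}. There, nonlinearity helps enormously. Linear relays lose information exponentially fast in $L$, while the best relays lose it only at the rate $\ln\ln L/\ln L$. Theorem~\ref{thm:main} shows that nothing of the kind happens for angles.

\subsubsection{More Detailed Results and Matching Examples}

All three parts of Theorem~\ref{thm:main} follow from one estimate in the complex plane.

\begin{theorem}[Analytic form of the effective width bound]\label{thm:analytic}
Consider a network with $b$ norm bits, and let $f$ be a measurable complex valued function of $(x^L_\alpha,x^L_\beta)$ with $|f|\le1$. Then $u(z)=\int f\,dP_z$ extends holomorphically to a strip, and
\[
|u(z+iy)|\le C\exp\big(CNy^2+Cb|y|\big)\qquad\text{for all }z\in\R,\ |y|\le c .
\]
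\end{theorem}

The next proposition shows that each of the terms $N$, $1$ and $b$ is needed. By the \emph{identity network} we mean $\Psi_\ell(v)=v/\|v\|$. We write $\theta_\ell$ and $z_\ell$ for the angle and the logarithmic angle in layer $\ell$.

\begin{prop}[Matching examples]\label{prop:sharp}
Fix any widths $n_1,\dots,n_L$.
\begin{enumerate}
\item[(a)] The identity network has $\Prob(|z_L-z_0|>\varepsilon)\le Ce^{-cN\varepsilon^2}$ for $0<\varepsilon\le1$. If $N\ge C$, it has $d_{TV}(P_z,P_{z'})\ge c\min\{1,\sqrt N|z-z'|\}$. If $z_0$ is uniform on $[0,1]$, its mutual information with the outputs is at least $\frac12\ln N-C$.
\item[(b)] At every depth, the identity network has $d_{TV}(P_z,P_{z'})\ge|\theta-\theta'|/\pi$, where $\theta,\theta'$ are the angles corresponding to $z,z'$.
\item[(c)] Let $b\le n_1$ be a positive integer and let $\theta'<\theta''$. Some network with $b$ norm bits allows a test of $\theta_0\le\theta'$ against $\theta_0\ge\theta''$ with error probability at most $2\exp(-b(\theta''-\theta')^2/2\pi^2)$.
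\end{enumerate}
\end{prop}

Thus, for angles in any compact subinterval of $(0,\pi)$, \emph{no normalized network separates two angles in total variation better than the identity network of the same widths does, up to a constant factor}. Part (c) shows that the norm, unlike the angle, can be error corrected. With no assumption on the norm, there is therefore no depth limit at all.

\subsection{Practical Consequences: Which Architectures Are Affected}\label{sec:practical}

Theorem~\ref{thm:main} applies in the following situations.
\begin{itemize}
\item Networks that normalize after the nonlinearity have $b=0$, or $b=1$ if a layer can output zero. Gated, quantized, top-$k$ and mixture-of-experts layers are all allowed, with $n_\ell$ counting all the rows that read $x^{\ell-1}$.
\item Suppose that rescaling the input of a layer does not change the direction of its output. This holds for bias-free networks with ReLU, leaky or shaped ReLU, powers of ReLU or maxout, and for layers that begin by normalizing $W^\ell x^{\ell-1}$. Dividing each nonzero $x^\ell$ by its norm changes no angle, so the bounds hold for $\theta_L$ with $b=1$. This includes the network of \citet{jakub}.
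\item A network with any activation, any biases and no normalization is covered once its activations are rounded. If a layer outputs $m$ integer multiples of a fixed unit, each of size at most $2^k$ units, then one can take $b=2k+\log_2m+1$.
\end{itemize}
The number $N$ can therefore be used to screen an architecture before its nonlinearity is chosen. To get past the limit one has to leave the model \eqref{eq:net}, for instance by using skip connections, orthogonal weights, or layers that mix different inputs.

The result has limits of its own. It concerns initialization, and the observer sees the outputs but not the weights. The constants are large and we have not optimized them. For small $\varepsilon$, we do not know whether the term $b\varepsilon$ can be improved to $b\varepsilon^2$.

\subsection{Bandwidth and Infinite Width Limits}

At infinite width, a normalized layer acts on the correlation by a power series $\rho\mapsto\sum_kc_k\rho^k$ with $c_k\ge0$ and $\sum_kc_k=1$ \citep{daniely}. By the Schwarz--Pick lemma, such a map does not increase distances in the variable $z$. It cannot be a staircase, so it cannot round away noise. At finite width this argument breaks down, since the new angle is random and need not concentrate. Information might also be hidden in fine features of its law, which its low moments do not detect.

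We replace distances by frequencies. Let $B_\omega$ be the space of bounded functions on $[-\infty,\infty]$ whose restriction to $\R$ is continuous and has Fourier transform supported in $[-\omega,\omega]$. The values at $\pm\infty$ are unrestricted. We write $\|g\|$ for the supremum of $|g|$, and we fix
\[
\kappa=10^{-3},\qquad y_0=\tfrac\pi4-\kappa,\qquad y_1=\tfrac\pi2+\kappa .
\]

\begin{theorem}[Bandwidth bound]\label{thm:band}
Let $X,Y\in\R^n$ consist of $n$ iid pairs $(X_i,Y_i)$ of standard Gaussians with correlation $\tanh z$. Let $U,U'$ be measurable maps from $\R^n$ to a Euclidean unit sphere, let $A,B\subseteq\R^n$ be measurable, and let $Z$ be the logarithmic angle between $U(X)$ and $U'(Y)$. For $g\in B_\omega$, the function $u(z)=\E[1_A(X)1_B(Y)g(Z)]$ extends holomorphically and satisfies
\[
|u(z+iy)|\le Ce^{y_1\omega}\|g\|\qquad\text{for all }z\in\R,\ |y|\le y_0 .
\]
\end{theorem}

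A function with this bound has exponentially little content above the frequency $(y_1/y_0)\omega\approx2\omega$. Since $U$ and $U'$ are arbitrary, they may be entire deep networks, so the factor of two is paid only once. We will show that the noise of each layer damps a band of frequencies whose endpoints have ratio slightly more than two. These two facts together drive the proof.

\subsection{Outline}

Section~\ref{sec:net} proves Theorem~\ref{thm:analytic} from Theorem~\ref{thm:band}. Section~\ref{sec:band} proves Theorem~\ref{thm:band}. Appendix~\ref{app} contains a filter estimate, the derivation of Theorem~\ref{thm:main}, and the proof of Proposition~\ref{prop:sharp}.

\section{Gaussian Networks on Initialization}\label{sec:net}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{0.74\textwidth}|}
\hline
\textbf{Symbol}&\textbf{Definition}\\ \hline\hline
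$S_\ell$&Set of possible norms in layer $\ell$, with $|S_\ell|\le2^b$ and $S_0=\{1\}$\\ \hline
$\sigma_\ell\in\mathcal S_\ell$&State $(\|x^\ell_\alpha\|,\|x^\ell_\beta\|,z_\ell)$ in $\mathcal S_\ell=S_\ell^2\times[-\infty,\infty]$\\ \hline
line&A subset $\{(s,s')\}\times\R$ of $\mathcal S_\ell$\\ \hline
$T_\ell$&Transition operator, $T_\ell r(\sigma)=\E[r(\sigma_\ell)\mid\sigma_{\ell-1}=\sigma]$\\ \hline
$\|r\|$&Supremum of $|r|$ over $\mathcal S_\ell$\\ \hline
$\|r\|_y$&Supremum, over all lines, of the modulus of the holomorphic extension of $r$ to $|\Im z|<y$ (infinite if there is no extension)\\ \hline
$[r]$&$\max_{0\le k\le\ell}\|T_{k+1}\cdots T_\ell\, r\|_{y_0}$ for $r$ on $\mathcal S_\ell$; the term $k=\ell$ is $\|r\|_{y_0}$\\ \hline
$R_{k,\ell}$&$\sum_{k<i\le\ell}1/n_i$, so that $R_{0,L}=1/N$\\ \hline
\end{tabular}
\caption{Notation. The zero vector is assigned the direction $e_1$, so $z_\ell$ is always defined. Derivatives, convolutions and membership in $B_\omega$ refer to the variable $z$, with the norms held fixed.}\label{tbl}
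\end{table}

Our notation is collected in Table~\ref{tbl}. Given the past, and given $\sigma_{\ell-1}=(s,s',z)$, the pre-activations of layer $\ell$ have the law of $(sX,s'Y)$, where $(X,Y)$ is as in Theorem~\ref{thm:band} with $n=n_\ell$. Hence $\sigma_\ell$ is a Markov chain, and this rule defines $T_\ell$ at every point of $\mathcal S_{\ell-1}$. For real $z$, the pair $(X,Y)$ has density
\begin{equation}\label{eq:density}
q_z=\Big(\frac{\cosh z}{2\pi}\Big)^{n}\exp\Big(-\frac{1+e^{-2z}}8\|X+Y\|^2-\frac{1+e^{2z}}8\|X-Y\|^2\Big).
\end{equation}
On each line, $T_\ell r$ therefore has the form $z\mapsto\int Fq_z$ with $|F|\le\|r\|$.

Fix $f$ as in Theorem~\ref{thm:analytic}. Let $f_{L-1}$ be the expected value of $f$ as a function of $\sigma_{L-1}$, and let $f_{\ell-1}=T_\ell f_\ell$ for $\ell<L$. Then $f_0=u$. For every $1\le\ell\le L$, the function $f_{\ell-1}$ has the form $\int Fq_z$ on each line, with $n=n_\ell$ and $|F|\le1$.

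Both of our measures of size decrease under the transition operators:
\begin{equation}\label{eq:monotone}
\|T_\ell r\|\le\|r\|,\qquad \|T_\ell r\|_{y_0}\le[T_\ell r]\le[r].
\end{equation}
We will also use the classical inequalities of Bernstein; see \citet{boas}.

\begin{fact}\label{fact:bernstein}
The restriction to $\R$ of $g\in B_\omega$ extends to an entire function, with $|g(z+iy)|\le e^{\omega|y|}\|g\|$ and $|g^{(k)}(z)|\le\omega^k\|g\|$ for real $z,y$.
\end{fact}

Theorem~\ref{thm:band} enters only through the estimate
\begin{equation}\label{eq:band}
[g]\le C4^be^{y_1\omega}\|g\|\qquad\text{for }g\in B_\omega\text{ on }\mathcal S_\ell .
\end{equation}
The term $k=\ell$ in $[g]$ is bounded by Fact~\ref{fact:bernstein}. For $k<\ell$, fix the norms in layer $k$, and condition on all the randomness of layers $k+1,\dots,\ell$ except $W^{k+1}$. Then $x^\ell_\alpha$ is a function of $X$ and $x^\ell_\beta$ is a function of $Y$. Apply Theorem~\ref{thm:band} to each of the at most $4^b$ values of the pair of norms in layer $\ell$, sum, and average over the conditioning. This gives \eqref{eq:band}.

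Finally, fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-1-\kappa,1+\kappa]$. Let $V_\omega$ act on each line as the Fourier multiplier $\chi(\xi/\omega)$, and as the identity at $z=\pm\infty$. Then $V_\omega r\in B_{(1+\kappa)\omega}$ and $\|V_\omega r\|\le C\|r\|$. The following lemma is proved in Appendix~\ref{app:filter}.

\begin{lemma}[Filter estimate]\label{lem:filter}
If $\omega y\ge1$ and $0\le k\le4$, then $|(r-V_\omega r)^{(k)}|\le C\omega^ke^{-\omega y}\|r\|_y$ on every line.
\end{lemma}

\subsection{Smoothing by a Single Layer}

The second part of the next lemma says that a layer of width $n$ smooths at least as much as the heat flow does in time $c/n$. More precisely, an approximate backward heat step can be applied to its output almost without increasing the supremum.

\begin{lemma}\label{lem:layer}
Let $u(z)=\int Fq_z$, where $F$ is measurable on $\R^{2n}$ and $|F|\le1$.
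\begin{enumerate}
\item[(i)] The integral converges absolutely and is holomorphic for $|\Im z|<\pi/4$. Moreover $\|u\|_y\le e^{4ny^2}$ for $y\le1/2$.
\item[(ii)] There is a universal $a_0>0$ such that $|u-tu''+t^2u''''|\le1+Ct$ on $\R$ for all $0\le t\le a_0/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For real $z$ and $|y|<\pi/4$ we have $\Re(1+e^{\pm2(z+iy)})\ge(1+e^{\pm2z})\cos2y$ and $|\cosh(z+iy)|\le\cosh z$. Gaussian integration in \eqref{eq:density} gives $\int|q_{z+iy}|\le(\cos2y)^{-n}$, with locally uniform domination. Finally, $\cos2y\ge e^{-4y^2}$ for $|y|\le1/2$.

(ii) Let $\rho=\tanh z$ and $\Lambda_k=\partial_z^k\ln q_z$. Under $q_z$, the variables $M_\pm=\|X\pm Y\|^2/(2(1\pm\rho))$ are independent chi-squared variables with $n$ degrees of freedom, and
\[
\Lambda_k=n(\ln\cosh)^{(k)}(z)-2^{k-2}\big((-1)^k(1-\rho)M_++(1+\rho)M_-\big).
\]
Hence $|\Lambda_k|\le CM$ for $1\le k\le4$, where $M=n+M_++M_-$. Differentiating under the integral gives $u-tu''+t^2u''''=\E[FQ]$, where
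\[
Q=1-t(\Lambda_1^2+\Lambda_2)+t^2\big(\Lambda_1^4+6\Lambda_1^2\Lambda_2+3\Lambda_2^2+4\Lambda_1\Lambda_3+\Lambda_4\big).
\]
Taking $F=1$ shows that $\E Q=1$. Put $w=t\Lambda_1^2$. On the event $M\le5n$, for $a_0\le1$ small enough,
\[
Q\ge1-w+w^2-Ca_0(1+w)\ge0,
\]
because $1-w+w^2\ge(1+w)/4$. Off this event, the negative part satisfies $Q^-\le|Q-1|\le CtM^4$. Since $\Prob(M>5n)\le e^{-cn}$ and $\E M^8\le Cn^8$, Cauchy--Schwarz gives $\E Q^-\le Ct$. Thus $\E|Q|=1+2\E Q^-\le1+Ct$.
\end{proof}

For $u$ as in Lemma~\ref{lem:layer} and any $\tau>0$, it follows that
\begin{equation}\label{eq:narrow}
\|u-V_\tau u\|\le C\exp\big(-\tfrac1{16}\min\{\tau^2/n,\tau\}\big).
\end{equation}
Indeed, take $y=\frac18\min\{\tau/n,1\}$, so that $4ny^2\le\tau y/2$, and apply Lemma~\ref{lem:filter} with part (i). If $\tau y<1$ the bound is trivial.

\subsection{Damping a Band of Frequencies}

A short heat step hardly lowers the supremum of a function with flat maxima, such as a square wave. An error correcting network would exploit exactly this. The next lemma lets us exclude it for functions whose frequencies lie in a band of ratio slightly more than two. The use of a triangular wave is borrowed from the standard proof of Bernstein's inequality.

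\begin{lemma}\label{lem:nu}
There is a signed measure $\nu$ on $\R$, of total variation at most $8$, whose Fourier transform satisfies $\hat\nu(\xi)=9-\xi^2$ for $2\le|\xi|\le4+\frac1{32}$.
\end{lemma}

\begin{proof}
Let $\phi$ be the $4$-periodic function equal to $1-|\xi|$ on $[-2,2]$. Its Fourier series is $\frac8{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2}\cos(k\pi\xi/2)$, so $\phi$ and $\phi^2$ are Fourier transforms of probability measures. With $d=1/32$, the tent $\psi(\xi)=(d-|\xi|)_+$ is the Fourier transform of a positive measure of mass $d$. Set
\[
\hat\nu(\xi)=-6\phi(\xi)-\phi(\xi)^2-16\psi(\xi-4-d)-16\psi(\xi+4+d).
\]
This function is even, and $\nu$ has total variation at most $6+1+32d=8$. On $[2,4]$ we have $\phi=\xi-3$ and both tents vanish. On $[4,4+d]$ we have $\phi=5-\xi$ and the first tent equals $\xi-4$. In both cases $\hat\nu=9-\xi^2$.
\end{proof}

We now show that each layer shrinks a function, provided we may set aside a small piece of low frequency.

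\begin{lemma}[Damping by one layer]\label{lem:damp}
There are universal $c_1,C_1,\tau_1>0$ with the following property. Let $\tau\ge\tau_1$ and $1\le\ell<L$, and put
\[
\gamma_\ell=c_1\min\{\tau^2/n_\ell,\tau\},\qquad\mu_\ell=1-e^{-\gamma_\ell}.
\]
For every bounded $r$ on $\mathcal S_\ell$ with $[r]<\infty$, there is $g\in B_{2\tau}$ on $\mathcal S_{\ell-1}$ such that
\[
\|g\|\le C_1\mu_\ell\|r\|,\qquad\|T_\ell r-g\|\le(1-\mu_\ell)\|r\|+C_1\mu_\ell\,e^{-3.153\tau}[r].
\]
\end{lemma}

\begin{proof}
Write $u=T_\ell r$ and $n=n_\ell$. Choose $K$ so that the constant in \eqref{eq:narrow} satisfies $Ce^{-m/16}\le e^{-m/32}$ for all $m\ge K$. We require $\tau_1\ge K$ and $c_1\le1/32$.

\emph{Narrow layers, $\tau^2/n>K$.} Take $g=V_\tau u$. By \eqref{eq:narrow}, $\|u-g\|\le e^{-\gamma_\ell}\|r\|$. Also $\|g\|\le C\|r\|$ and $\mu_\ell\ge1-e^{-c_1K}$. Both claims follow for $C_1$ large.

\emph{Wide layers, $\tau^2/n\le K$.} Put $\eta=2\mu_\ell\le2c_1K$ and $t=\eta/\tau^2\le2c_1/n$. For $c_1$ small we have $\eta\le1/9$ and $t\le a_0/n$. Let $v=V_{4.02\tau}u$ and $\Delta=e^{-3.153\tau}[r]$. Since $4.02\,y_0>3.153$, Lemma~\ref{lem:filter}, \eqref{eq:monotone} and Fact~\ref{fact:bernstein} give, on every line and for $0\le k\le4$,
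\begin{equation}\label{eq:derivs}
|(u-v)^{(k)}|\le C\tau^k\Delta,\qquad|u^{(k)}|\le C\tau^k(\|r\|+\Delta).
\end{equation}
Let $\nu_\tau$ be the measure with Fourier transform $\hat\nu(\xi/\tau)$. On the lines, define
\[
g=\eta\big(9v-\nu_\tau*v+\tau^{-2}v''\big),
\]
and at $z=\pm\infty$ define $g=\eta u$. Then $\|g\|\le C\eta\|r\|$. The spectrum of $v$ lies in $|\xi|\le4.03\tau$. By Lemma~\ref{lem:nu}, the multiplier $9-\hat\nu(\xi/\tau)-\xi^2/\tau^2$ vanishes on the open set $2\tau<|\xi|<(4+\frac1{32})\tau$. Hence $g\in B_{2\tau}$.

At $z=\pm\infty$ we have $|u-g|\le(1-\eta)\|r\|$. On the lines, replacing $v$ by $u$ in the definition of $g$ costs at most $C\eta\Delta$, by \eqref{eq:derivs}. After this replacement, $u-g$ becomes
\begin{align*}
u-9\eta u-tu''+\eta\,\nu_\tau*u
&=(1-9\eta)\big(u-tu''+t^2u''''\big)+\eta\,\nu_\tau*u\\
&\qquad-9\eta tu''-(1-9\eta)t^2u''''.
\end{align*}
The last two terms are at most $C\eta^2(\|r\|+\Delta)$ in modulus, again by \eqref{eq:derivs}. Lemma~\ref{lem:layer}(ii) and Lemma~\ref{lem:nu} bound the first two. Therefore
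\begin{align*}
|u-g|&\le\big((1-9\eta)(1+Ct)+8\eta+C\eta^2\big)\|r\|+C\eta\Delta\\
&\le\big(1-\eta+C\eta(\tau^{-2}+\eta)\big)\|r\|+C\eta\Delta .
\end{align*}
Here $C$ does not depend on $c_1$ or $\tau_1$. For $c_1$ small and $\tau_1$ large, the coefficient of $\|r\|$ is at most $1-\eta/2=1-\mu_\ell$.
\end{proof}

\subsection{Lowering the Bandwidth over a Block of Layers}

For $0\le\ell<L$, we measure the high frequency content of $f_\ell$ by
\[
D_\ell(\tau)=\inf\big\{\|f_\ell-h\|:\ [h]\le e^{3.15\tau}\big\}.
\]
Taking $h=0$ gives $D_\ell\le1$. By \eqref{eq:monotone}, $D_k(\tau)\le D_\ell(\tau)$ for $k\le\ell$. Let $\lambda=3.145/3.15<1$.

\begin{lemma}\label{lem:block}
There is $\tau_*=C(1+b)$ such that, for all $\tau\ge\tau_*$,
\begin{align}
D_{\ell-1}(\tau)&\le C\exp\big(-c\min\{\tau^2/n_\ell,\tau\}\big),&&1\le\ell\le L,\label{eq:start}\\
D_k(\lambda\tau)&\le D_\ell(\tau)+C\exp\big(-c\min\{\tau^2R_{k,\ell},\tau\}\big),&&0\le k<\ell<L.\label{eq:block}
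\end{align}
\end{lemma}

\begin{proof}
Since $2y_1<3.144$, the estimate \eqref{eq:band} gives $[g]\le C4^be^{3.144\tau}\|g\|$ for $g\in B_{2\tau}$. So $h=V_\tau f_{\ell-1}$ is admissible in $D_{\ell-1}(\tau)$ when $\tau_*$ is a large multiple of $1+b$, and \eqref{eq:start} follows from \eqref{eq:narrow}.

For \eqref{eq:block}, take any $h$ with $[h]\le e^{3.15\tau}$ and $\|f_\ell-h\|\le1$, so that $\|h\|\le2$. Start from $r_\ell=h$ and $h_\ell=0$. For $i=\ell,\ell-1,\dots,k+1$, set
\[
r_{i-1}=T_ir_i-g_i,\qquad h_{i-1}=T_ih_i+g_i .
\]
Call step $i$ \emph{active} if $\sum_{i<j\le\ell}\gamma_j<\tau$. At an active step, $g_i$ is the function that Lemma~\ref{lem:damp} provides for $r_i$. At all other steps, $g_i=0$. The $\mu_i$ of the active steps sum to at most $\tau+1$, and we always have $r_i+h_i=T_{i+1}\cdots T_\ell h$.

We claim that $\|r_i\|\le2$ and $[h_i]\le e^{3.145\tau}$ for all $i$. This is true for $i=\ell$. Suppose that it is true for all indices from $i$ to $\ell$. Then $[r_i]\le[h]+[h_i]\le2e^{3.15\tau}$. At an active step, Lemma~\ref{lem:damp} gives
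\begin{equation}\label{eq:rec}
\|r_{i-1}\|\le(1-\mu_i)\|r_i\|+\mu_i\Delta_*,\qquad\Delta_*:=2C_1e^{-0.003\tau}\le1,
\end{equation}
and at any other step $\|r_{i-1}\|\le\|r_i\|$. Hence $\|r_{i-1}\|\le2$. Moreover, by \eqref{eq:monotone},
\[
[h_{i-1}]\le\sum_{j\ge i}[g_j]\le C4^be^{3.144\tau}\cdot2C_1(\tau+1)\le e^{3.145\tau},
\]
again when $\tau_*$ is a large multiple of $1+b$. This proves the claim.

Iterating \eqref{eq:rec} now gives
\[
\|r_k\|\le2\exp\Big(-\min\Big\{\sum_{k<i\le\ell}\gamma_i,\ \tau\Big\}\Big)+\Delta_*\le C\exp\big(-c\min\{\tau^2R_{k,\ell},\tau\}\big).
\]
Finally, $[h_k]\le e^{3.15\lambda\tau}$ and $\|f_k-h_k\|\le\|f_\ell-h\|+\|r_k\|$. Taking the infimum over $h$ proves \eqref{eq:block}.
\end{proof}

\subsection{Combining the Blocks -- Proof of Theorem \ref{thm:analytic}}

\begin{proof}
We first show that
\begin{equation}\label{eq:D0}
D_0(\tau)\le Ce^{-cm},\qquad m:=\min\{\tau^2/N,\tau\},\qquad\text{for all }\tau\ge\tau_* .
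\end{equation}
We may assume that $m\ge1$. Let $\tau^{(j)}=\lambda^{-j}\tau$ for $j\ge0$. Let $R_j=(1-\lambda)\lambda^{j-1}/(2N)$ for $j\ge1$, so that $2\sum_jR_j=1/N$.

We cut the network into blocks, starting from $\ell_0=0$. Given $\ell_{j-1}$, let $\ell_j$ be the smallest index with $R_{\ell_{j-1},\ell_j}\ge R_j$. If $1/n_{\ell_j}\ge R_j$, stop and set $J=j$. Otherwise $R_{\ell_{j-1},\ell_j}<2R_j$, and we continue. The earlier blocks use at most $2\sum_{i<j}R_i$ of the total $1/N$, so $\ell_j\le L$ always exists. The procedure stops because $\ell_j$ strictly increases.

Apply \eqref{eq:block} at frequency $\tau^{(j)}$ to each block $j<J$. For the last block, use $D_{\ell_{J-1}}\le D_{\ell_J-1}$ and apply \eqref{eq:start} to layer $\ell_J$ at frequency $\tau^{(J-1)}$. We have $\min\{(\tau^{(j-1)})^2R_j,\tau^{(j-1)}\}\ge c\lambda^{-j}m$ for every $j\ge1$, and so
\[
D_0(\tau)\le C\sum_{j\ge1}\exp(-c\lambda^{-j}m)\le Ce^{-cm}.
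\]
This is \eqref{eq:D0}.

If $[h]\le e^{3.15\tau}$, then Lemma~\ref{lem:filter} gives $\|h-V_{5\tau}h\|\le Ce^{-\tau/2}$, since $5y_0>3.9$. Together with \eqref{eq:D0}, this shows that for a universal $c_2>0$,
\begin{equation}\label{eq:tail}
\|f_0-V_\omega f_0\|\le C\exp\big(-c_2\min\{\omega^2/N,\omega\}\big)\qquad\text{for all }\omega\ge5\tau_* .
\end{equation}
Let $0<y\le c_2/6$. Put $\omega_0=\max\{5\tau_*,\sqrt N,6Ny/c_2\}$, $\omega_j=2^j\omega_0$, and $m_j=\min\{\omega_j^2/N,\omega_j\}$. Then $m_j\ge2^j$ and $3\omega_jy\le c_2m_j/2$. On $\R$ we have
\[
f_0=V_{\omega_0}f_0+\sum_{j\ge0}\big(V_{\omega_{j+1}}-V_{\omega_j}\big)f_0 .
\]
The $j$-th term of the series lies in $B_{3\omega_j}$, and by \eqref{eq:tail} its supremum is at most $Ce^{-c_2m_j}$. By Fact~\ref{fact:bernstein}, it is at most $Ce^{-c_2m_j/2}$ in modulus on $|\Im z|\le y$. The series therefore converges uniformly on this strip and is bounded by $C$ there. The first term is at most $Ce^{2\omega_0y}$ on the strip, and $\omega_0y\le C(1+by+Ny^2)$. Since $f_0=u$, the theorem follows.
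\end{proof}

\section{The Bandwidth Bound for Arbitrary Maps}\label{sec:band}

In this section we prove Theorem~\ref{thm:band}. From Section~\ref{sec:net} we use only Fact~\ref{fact:bernstein} and Lemma~\ref{lem:layer}(i).

\subsection{Statement of Main Results and Outline of Method}

A random hyperplane separates two vectors at angle $\theta$ with probability $p=\theta/\pi$. This is the basis of the hashing scheme of \citet{charikar}. A sequence of random hyperplanes turns each vector into a string of signs. We first write $g$ in terms of the length of the common prefix of two such strings, and then bound all functions of that length at once.

For $0\le p<1$, let $K(p)$ be a geometric variable with $\Prob(K(p)=k)=(1-p)p^k$ for $k\ge0$. Let $K(1)=\infty$.

\begin{prop}[Expansion in geometric variables]\label{prop:hash}
For $g\in B_\omega$, there are numbers $a_k,a'_k$, indexed by $0\le k\le\infty$ and of modulus at most $Ce^{y_1\omega}\|g\|$, such that
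\[
g\big(\ln\cot(\pi p/2)\big)=\E\,a_{K(p)}+\E\,a'_{K(1-p)}\qquad\text{for all }p\in[0,1].
\]
\end{prop}

Write $\operatorname{pre}(v,v')$ for the length of the longest common prefix of two strings. A \emph{prefix kernel} is a function on $\R^n\times\R^n$ of the form
\[
F(X,Y)=1_A(X)1_B(Y)\,a_{\operatorname{pre}(H(X),H'(Y))},
\]
where $H,H'$ are measurable maps into $\{\pm1\}^{\mathbb N}$, the sets $A,B$ are measurable, and $|a_k|\le1$ for $0\le k\le\infty$.

\begin{prop}[Prefix kernels are uniformly analytic]\label{prop:prefix}
Every prefix kernel, in every dimension $n$, satisfies $|\int Fq_{z+iy}|\le C$ for all $z\in\R$ and $|y|\le y_0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:band}]
Let $G_1,G_2,\dots$ be independent standard Gaussian vectors. Put $H(X)=(\operatorname{sign}\langle G_j,U(X)\rangle)_j$ and $H'(Y)=(\operatorname{sign}\langle G_j,U'(Y)\rangle)_j$. Fix $X,Y$, and let $\pi p$ be the angle between $U(X)$ and $U'(Y)$. Then $\operatorname{pre}(H,-H')$ has the law of $K(p)$, and $\operatorname{pre}(H,H')$ has the law of $K(1-p)$. By Proposition~\ref{prop:hash}, the function $1_A(X)1_B(Y)g(Z)$ equals $Ce^{y_1\omega}\|g\|$ times the average, over $(G_j)$, of a sum of two prefix kernels. Integrate against $q_{z+iy}$, and apply Fubini's theorem and Proposition~\ref{prop:prefix}.
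\end{proof}

\subsection{A Contour Integral -- Proof of Proposition \ref{prop:hash}}

The contour below is of the kind used in singularity analysis \citep{flajolet}.

\begin{proof}
Consider the hourglass shaped region
\[
\Omega=\big\{w:\ |\Im w|\le2,\ -\kappa|\Im w|\le\Re w\le1+\kappa|\Im w|\big\}\setminus\{0,1\}.
\]
For $w=s+it\in\Omega$ we have
\[
\cot\frac{\pi w}2=\frac{\sin\pi s-i\sinh\pi t}{\cosh\pi t-\cos\pi s},\qquad\sin\pi s\ge-\pi\kappa|t|\ge-\kappa|\sinh\pi t| .
\]
So $\cot(\pi w/2)$ is finite and nonzero, and its argument has modulus at most $\pi/2+\kappa=y_1$. By Fact~\ref{fact:bernstein}, $\Phi(w)=g(\ln\cot(\pi w/2))$ is holomorphic near $\Omega$ and is bounded on $\Omega$ by $M=e^{y_1\omega}\|g\|$. Since $\Phi$ is bounded near the two omitted points, Cauchy's formula gives
\[
\Phi(p)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Phi(w)}{w-p}\,dw,\qquad0<p<1 .
\]
Let $\Gamma$ be the right half of $\partial\Omega$, running from $\frac12-2i$ to $\frac12+2i$. On $\Gamma$ we have $|w|\ge1$, so that, uniformly in $w$,
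\[
\frac1{w-p}=\sum_{k\ge0}(1-p)p^k\sum_{j=0}^kw^{-j-1}=\sum_{k\ge0}(1-p)p^k\,\frac{1-w^{-k-1}}{w-1}.
\]
The contribution of $\Gamma$ is therefore $\E\,a_{K(p)}$, where
\[
a_k=\frac1{2\pi i}\int_\Gamma\Phi(w)\,\frac{1-w^{-k-1}}{w-1}\,dw .
\]

To bound $a_k$, let $d=1/(2k+2)$. Replace the part of $\Gamma$ within distance $d$ of $1$ by the arc of $|w-1|=d$ that lies in $\Omega$. This does not change the integral, since the integrand is bounded near $1$. On the new contour we treat the two terms of the numerator separately.

The integral of $\Phi(w)/(w-1)$ can be moved to the segment $\Re w=\frac12$, so it is at most $CM$. In the integral of $\Phi(w)w^{-k-1}/(w-1)$, the arc contributes at most $2\pi(1-d)^{-k-1}M\le4\pi M$, and the horizontal edges contribute at most $CM$. On the slanted edges $|w|\ge1+\kappa|w-1|/2$, so they contribute at most
\[
2M\int_d^\infty\frac{dt}{t\,(1+\kappa(k+1)t/2)}\le\frac{8M}\kappa .
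\]
Hence $|a_k|\le CM$.

The substitution $w\mapsto1-w$ turns the left half of $\partial\Omega$ into $\Gamma$ and $p$ into $1-p$. It yields the term $\E\,a'_{K(1-p)}$, with $|a'_k|\le CM$. This proves the identity for $0<p<1$. Setting $a_\infty=g(-\infty)-a'_0$ and $a'_\infty=g(+\infty)-a_0$ makes it hold at $p=1$ and $p=0$ as well.
\end{proof}

\subsection{Decomposition into Rectangles -- Proof of Proposition \ref{prop:prefix}}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. The map $\rho=\tanh z$ sends the strip $|\Im z|<\pi/4$ conformally onto the unit disk. For bounded $F$, we write $\mathcal E_F(\rho)=\int Fq_z$. By Lemma~\ref{lem:layer}(i), this function is holomorphic on the disk.

\begin{fact}[Hypercontractivity, \citealp{nelson}]\label{fact:nelson}
Let $\phi\in L^2(\gamma)$ have Hermite components $\phi_k$ of degree $k$. Then $\sum_kr^k\|\phi_k\|_{L^2(\gamma)}^2\le\|\phi\|_{L^{1+r}(\gamma)}^2$ for $0<r<1$.
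\end{fact}

For a product $F(X,Y)=\phi(X)\psi(Y)$, Mehler's formula reads $\mathcal E_F(\rho)=\sum_k\rho^k\int\phi_k\psi_k\,d\gamma$. Fix $0<r<1$, and define the \emph{cost} of a rectangle $A\times B$ to be $(\gamma(A)\gamma(B))^{1/(1+r)}$. By Cauchy--Schwarz and Fact~\ref{fact:nelson},
\begin{equation}\label{eq:cost}
|\mathcal E_F(\rho)|\le\operatorname{cost}(A\times B)\qquad\text{if }|\phi|\le1_A,\ |\psi|\le1_B,\ |\rho|\le r .
\end{equation}
The exponent $1/(1+r)$ exceeds $1/2$. This is what makes the following halving argument, in the spirit of \citet{christ}, converge.

\begin{lemma}\label{lem:pivot}
Let $h,h'$ be measurable maps from $\R^n$ to a finite totally ordered set. Every rectangle $A\times B$ has a finite partition into rectangles, of total cost at most $C_r\operatorname{cost}(A\times B)$, with the following property. Each piece has a pivot $v$ such that either $h(X)\le v\le h'(Y)$ throughout the piece, or $h'(Y)\le v\le h(X)$ throughout the piece. The constant $C_r$ depends only on $r$.
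\end{lemma}

\begin{proof}
Let $v$ be a median of $h$ on $A$, chosen among the values that $h$ takes on $A$. Split $A$ into $A_<,A_=,A_>$ by comparing $h$ with $v$, and split $B$ in the same way using $h'$. Seven of the nine resulting rectangles have pivot $v$. The other two are $A_<\times B_<$ and $A_>\times B_>$.

Put $e=1/(1+r)$. We have $\gamma(A_<),\gamma(A_>)\le\gamma(A)/2$, and by concavity $\gamma(B_<)^e+\gamma(B_>)^e\le2^{1-e}\gamma(B)^e$. So these two rectangles have total cost at most $2^{1-2e}\operatorname{cost}(A\times B)$, and $2^{1-2e}<1$. Repeat the construction inside each of them, discarding empty rectangles. It terminates, because $h$ takes fewer values at each stage. Summing the geometric series gives $C_r=7/(1-2^{1-2e})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prefix}]
\emph{Step 1: every prefix kernel has $|\mathcal E_F(\rho)|\le C_r^2$ for $|\rho|\le r$.} Truncate the strings to length $m$, and replace $a_m$ by $a_\infty$. As $m\to\infty$ the resulting kernels converge pointwise to $F$. By dominated convergence, it suffices to treat strings of a finite length.

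Apply Lemma~\ref{lem:pivot} to $H,H'$ with the lexicographic order. On a piece with pivot $v$, the string $v$ lies between $H(X)$ and $H'(Y)$, and so
\[
\operatorname{pre}(H(X),H'(Y))=\min\big\{\operatorname{pre}(H(X),v),\ \operatorname{pre}(v,H'(Y))\big\}.
\]
Apply Lemma~\ref{lem:pivot} again inside this piece, to the two integer valued functions on the right. On each of the new pieces, the minimum depends on $X$ alone or on $Y$ alone. The restriction of $F$ to such a piece is thus a product to which \eqref{eq:cost} applies. The total cost of all the pieces is at most $C_r^2$.

\emph{Step 2: moving the disk.} We shift the correlation by means of shared randomness, a device also used by \citet{hadar}. Let $0\le\rho_0<1$ and $-1<w<1$. Let $(X',Y')$ have correlation $w$, and let $G$ be an independent standard Gaussian vector. Then
\[
X=\sqrt{\rho_0}\,G+\sqrt{1-\rho_0}\,X',\qquad Y=\sqrt{\rho_0}\,G+\sqrt{1-\rho_0}\,Y'
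\]
have correlation $\rho_0+(1-\rho_0)w$. For fixed $G$, the function $F(X,Y)$ is a prefix kernel $F_G$ in the variables $(X',Y')$. Hence
\[
\mathcal E_F\big(\rho_0+(1-\rho_0)w\big)=\E\big[\mathcal E_{F_G}(w)\big].
\]
Both sides are holomorphic for $|w|<1$, so the identity holds there too. By Step 1, the left side has modulus at most $C_r^2$ when $|w|\le r$.

\emph{Step 3: these disks cover the strip.} Replacing $Y$ by $-Y$ changes the sign of $\rho$ and preserves the class of prefix kernels, so we may take $z\ge0$. Let $\rho=\tanh(z+iy)$ with $|y|\le y_0$, and let $c_0=\cos2y_0>0$. Write $1-\rho=de^{i\vartheta}$ with $d>0$. Then
\[
2\cos\vartheta-d=\frac{1-|\rho|^2}{|1-\rho|}=\frac{e^z\cos2y}{|\cosh(z+iy)|}\ge c_0 .
\]
Put $t=\max\{d,c_0/2\}$, $\rho_0=1-d/t$ and $w=1-te^{i\vartheta}$. Then $0\le\rho_0<1$ and $\rho=\rho_0+(1-\rho_0)w$. Also $1-|w|^2=t(2\cos\vartheta-t)\ge c_0^2/4$. Step 2 therefore applies with the universal value $r=(1-c_0^2/4)^{1/2}$.
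\end{proof}

\appendix
\section{Remaining Proofs}\label{app}

\subsection{Filter Estimate -- Proof of Lemma \ref{lem:filter}}\label{app:filter}

By rescaling, we may take $\omega=1$ and $y\ge1$. Let $\frac12\le y'<y$, and define $K_\pm$ by
\[
\hat K_\pm(\xi)=(i\xi)^k(1-\chi(\xi))\,e^{-|\xi|y'}\,1\{\pm\xi>0\}.
\]
If $\|r\|_y<\infty$, then
\[
(r-V_1r)^{(k)}=K_+*r(\cdot-iy')+K_-*r(\cdot+iy').
\]
For $r(z)e^{-\delta z^2}$ in place of $r$, this is checked by taking Fourier transforms. The general case follows by letting $\delta\to0$. We have $\|\hat K_\pm\|_{L^2}\le Ce^{-y'}/\sqrt{y'}$ and $\|\hat K_\pm'\|_{L^2}\le Ce^{-y'}\sqrt{y'}$. The Carlson--Beurling inequality $\|K\|_{L^1}^2\le C\|\hat K\|_{L^2}\|\hat K'\|_{L^2}$ then gives $\|K_\pm\|_{L^1}\le Ce^{-y'}$. Let $y'\uparrow y$. \qed

\subsection{Information Bounds -- Proof of Theorem \ref{thm:main}}

(a) Let $r=c/(1+b+\sqrt N)$ with $c$ small. Take a finite measurable partition $\{E_j\}$ of the output space, and put $u_j(z)=P_z(E_j)$. Since $q_z>0$, each $u_j$ is either positive on $\R$ or identically zero, and we discard the latter. Apply Theorem~\ref{thm:analytic} to $f=\sum_jc_j1_{E_j}$ with suitable $|c_j|=1$. This gives $\sum_j|u_j(w)|\le C$ whenever $|\Im w|\le2r$.

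Fix a real $z$, and let $m_j$ be the mean of $|u_j|$ on the circle $|w-z|=2r$. Then $\sum_jm_j\le C$. By Cauchy's formula, $u_j(z)\le m_j$ and $|u_j''|\le Cm_j/r^2$ on $[z-r,z+r]$. Since $u_j(z\pm h)\ge0$, Taylor's formula gives
\[
|u_j'(z)|\le\frac{u_j(z)}h+\frac{Chm_j}{r^2}\qquad\text{for }0<h\le r .
\]
Choosing $h=r\sqrt{u_j(z)/m_j}$ yields $\sum_ju_j'(z)^2/u_j(z)\le C/r^2$. So the curve $z\mapsto(\sqrt{u_j(z)})_j$ has Euclidean speed at most $C/r$. Integrating, and taking the supremum over partitions, gives the bound on $d_H$. The inequality $d_{TV}\le d_H$ follows from Cauchy--Schwarz.

(b) We may assume $\delta\le1/2$. Let $u(z)$ be the probability that the test answers $z\ge z_*+\varepsilon$, and let $y=c\varepsilon/\max\{\varepsilon,1\}$. Consider the rectangle $|\Re w-z_*|<2\varepsilon$, $|\Im w|<y$, with the slit $(z_*-2\varepsilon,z_*]$ removed. Its shape depends only on $\max\{\varepsilon,1\}$, and so does the harmonic measure $\mu>0$ of the slit as seen from $z_*+\varepsilon$. On the slit $|u|\le\delta$. By Theorem~\ref{thm:analytic}, on the whole rectangle $|u|\le M:=C\exp(CN\varepsilon^2+Cb\varepsilon)$. Since $\ln|u|$ is subharmonic,
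\[
\tfrac12\le u(z_*+\varepsilon)\le\delta^\mu M^{1-\mu}.
\]
Hence $\ln(1/\delta)\le\mu^{-1}\ln(2M)$.

(c) For $z_1<\dots<z_k$ in $J$, the measure $P_{z_1}+\sum_j(P_{z_{j+1}}-P_{z_j})^+$ is at least as large as every $P_{z_j}$. By (a), its mass is at most $M:=1+C|J|(1+b+\sqrt N)$. So the least upper bound $Q$ of the $P_z$, over a countable dense subset of $J$, has mass $|Q|\le M$. By the continuity in (a), $P_z\le Q$ for every $z\in J$. The mutual information is at most $\sup_zD_{KL}(P_z\,\|\,Q/|Q|)\le\ln M$. \qed

\subsection{Matching Examples -- Proof of Proposition \ref{prop:sharp}}

The identity network outputs the direction of $\Pi x$, where $\Pi=(W^L/\sqrt{n_L})\cdots(W^1/\sqrt{n_1})$.

(a) For a unit vector $v$, the variable $\|\Pi v\|^2$ is a product of independent variables $\chi^2_{n_\ell}/n_\ell$. The standard bound $|\Gamma'(x)/\Gamma(x)-\ln x|\le1/x$ gives
\[
\E(\chi_n^2/n)^s=\frac{(2/n)^s\,\Gamma(n/2+s)}{\Gamma(n/2)}\le e^{(4|s|+2s^2)/n}\qquad\text{for }|s|\le n/4 .
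\]
Every $n_\ell$ is at least $N$. Markov's inequality with $s=\pm N\varepsilon/4$ therefore gives $\Prob(|\ln\|\Pi v\|^2|>\varepsilon)\le Ce^{-N\varepsilon^2/8}$ for $\varepsilon\le1$. Apply this to $v_1$, $v_2$ and $(v_1+v_2)/\sqrt2$, where $v_1,v_2$ is an orthonormal basis of the plane of the inputs. It follows that the condition number $\mathcal K$ of $\Pi$ on this plane satisfies
\begin{equation}\label{eq:cond}
\Prob(\mathcal K>1+\varepsilon)\le Ce^{-cN\varepsilon^2},\qquad0<\varepsilon\le1 .
\end{equation}

Keep $x^0_\alpha$ fixed and rotate $x^0_\beta$ in the plane. If $\mathcal K<\infty$, and $a$ is the factor by which $\Pi$ multiplies areas in the plane, then
\[
\frac{d\theta_L}{d\theta_0}=\frac a{\|\Pi x^0_\beta\|^2},\qquad\frac{\sin\theta_L}{\sin\theta_0}=\frac a{\|\Pi x^0_\alpha\|\|\Pi x^0_\beta\|},\qquad\frac{dz_L}{dz_0}=\frac{\|\Pi x^0_\alpha\|}{\|\Pi x^0_\beta\|}.
\]
All three quantities lie in $[1/\mathcal K,\mathcal K]$. The map $\theta_0\mapsto\theta_L$ fixes $0$ and $\pi$, so $|\theta_L-\theta_0|\le(\mathcal K-1)\min\{\theta_0,\pi-\theta_0\}$. Since $|dz/d\theta|=1/\sin\theta$, we get $|z_L-z_0|\le\pi(\mathcal K-1)$ when $\mathcal K\le3/2$. With \eqref{eq:cond}, this proves the tail bound.

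Now let $N\ge C$ and $z<z'\le z+N^{-1/2}$. The map $z_0\mapsto z_L$ is almost surely increasing. With probability at least $1/2$, it sends $z$ and $z'$ to points within $CN^{-1/2}$ of $z$ that are at least $(z'-z)/2$ apart. Let $f$ be the function of $z_L$ that rises linearly from $0$ to $1$ across this window and is constant on either side. Then $\int f\,dP_{z'}-\int f\,dP_z\ge c\sqrt N(z'-z)$. Larger values of $z'$ are covered by monotonicity.

If $z_0$ is uniform on $[0,1]$, the tail bound shows that the point of $[0,1]$ nearest to $z_L$ estimates $z_0$ with mean square error at most $C/N$. The conditional differential entropy of $z_0$ given the outputs is then at most $\frac12\ln(2\pi eC/N)$, which gives the bound on mutual information.

(b) Let $G$ be an independent standard Gaussian vector. The vector $\Pi^\top G$ is rotation invariant and almost surely nonzero, so the hyperplane normal to it separates the inputs with probability $\theta_0/\pi$. This is the same as the event that the hyperplane normal to $G$ separates the outputs. Hence $\E[\theta_L/\pi]=\theta_0/\pi$. As $\theta_L/\pi\in[0,1]$, the claim follows.

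(c) Let the first layer encode the signs of its first $b$ pre-activations as an integer $j\in\{1,\dots,2^b\}$, and output the scalar $M^j$. Let each later layer take its first pre-activation $v$, round $\log_M|v|$ to the nearest $j\in\{1,\dots,2^b\}$, and output $M^j$. A layer changes $j$ only if a standard Gaussian has modulus outside $(M^{-1/2},M^{1/2})$. For $M$ large, the probability that this ever happens is as small as we like. The sign patterns of the two inputs differ in a Binomial$(b,\theta_0/\pi)$ number of places. Compare this number with $b(\theta'+\theta'')/2\pi$ and apply Hoeffding's inequality. \qed

\end{document}
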